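# An $O(k^3\log^2 k)$-approximation for Minimum Cost $\{0,1,\dots,k\}$ Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vertex connectivity problem we seek a cheapest subgraph of an undirected graph that contains $r_{st}$ internally disjoint paths between each pair $s,t$. Fleischer gave a 2-approximation for requirements at most 2 and asked about constant factors for larger requirements. For requirements at most $k$, the best published guarantee is $O(k^3\log n)$, due to Chuzhoy and Khanna. We give a randomized algorithm, running in expected polynomial time, whose expected cost is $O(k^3\log^2k)$ times the value of the standard linear program. The guarantee is independent of the size of the graph. It improves to $O(k^2\log^2 k)$ if each vertex has boundedly many positive requirements.

The algorithm repeatedly buys solutions to random element-connectivity subproblems. The main step is to show that a batch of such solutions, of size depending only on $k$, halves the expected LP value of a subproblem.

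## 1 Introduction

Throughout, $G=(V,E)$ is an undirected graph with $n$ vertices and nonnegative edge costs $c$. For a graph $H$, let $\kappa_H(s,t)$ be the maximum number of internally vertex disjoint $s$–$t$ paths in $H$. We are given requirements $r_{st}\in\{0,1,\dots,k\}$, with $k\ge2$, which $G$ satisfies. The *minimum cost vertex connectivity problem* (MCVC) asks for a cheapest subgraph $H$ with $\kappa_H(s,t)\ge r_{st}$ for all pairs.

Jain [10] gave a 2-approximation for the edge connectivity version. Fleischer [5] obtained the same factor for MCVC with $k=2$, and showed that the uncrossing behind it fails for $k\ge3$. Factor 2 also holds for element connectivity, where paths may share terminals [6]. Chuzhoy and Khanna [3] used this to obtain a randomized $O(k^3\log n)$-approximation for MCVC. This remains the best published general bound (see [12]), and it grows with $n$ even for $k=3$.

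Guarantees independent of $n$ are known for rooted requirements [13] and for $k$-connected spanning subgraphs [1]. In general the problem is hard to approximate within $k^{\varepsilon}$, for some fixed $\varepsilon>0$ and large $k$ [2].

Let $\Delta$ be the largest number of positive requirements at one vertex, and let $z^*$ be the value of the linear program of [5], recalled below.

**Theorem 1.** *There is a randomized algorithm for MCVC that runs in expected polynomial time and always returns a feasible solution. Its expected cost is*
$$O\big(k^2\min\{k,\Delta\}\log^2k\big)\cdot z^*.$$
*In particular, the integrality gap is $O(k^3\log^2k)$.*

Thus the constant factor guarantee of [5] extends to every fixed $k$, with the same power of $k$ as in [3]. The bound improves on [3] whenever $\log^2k=o(\log n)$. Our constants are large, and we do not improve the factor 2 for $k=2$.

Several ingredients are borrowed. The phases come from Goemans et al. [8], and the random terminal sets from [3]. The primal-dual method and its witness trees come from [11, 14]. The symmetry argument in Lemma 6 is that of the sampling lemma in [4, 7]. Bounding the cost of completing a sampled solution is the theme of [9]. The new ingredient is Theorem 4, which replaces the union bound over separators in [3].

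Section 2 gives the algorithm and derives Theorem 1 from Theorem 4, which is proved in Section 3. Section 4 contains two examples, and Section 5 treats the running time.

## 2 An $O(k^3\log^2k)$-approximation

A *separation* is a vector $\sigma\in\{-1,0,1\}^V$. We write $\sigma^+$, $\sigma^-$ and $\partial\sigma$ for the sets on which it equals $1$, $-1$ and $0$. An edge $uv$ *crosses* $\sigma$ if $\sigma(u)\sigma(v)=-1$, and $\delta(\sigma)$ is the set of edges of $E$ that cross $\sigma$. The linear program is

$$\begin{array}{lll}\min & cx\\ \text{s.t.}& x(\delta(\sigma))\ge r_{st}-|\partial\sigma| & \forall\,\sigma,\ s\in\sigma^+,\ t\in\sigma^-\\ &0\le x(e)\le1&\forall\, e\in E.\end{array}\qquad\textbf{(MCVC)}$$

**Theorem 2 (Menger).** *If $s,t$ are not adjacent in $H$, then $\kappa_H(s,t)$ is the least size of a set $X\subseteq V\setminus\{s,t\}$ that separates them.*

We first subdivide every edge, giving each half of it half the cost. Connectivities between the original vertices do not change. The LP value does not increase: put $x(e)$ on both halves of $e$, and note that a middle vertex in $\partial\sigma$ lowers the right side by $1\ge x(e)$. So we may assume that pairs with positive requirement are not adjacent.

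Consider a graph $H$ on $V$ and a set $D$ of pairs, nonadjacent in $H$ and with $\kappa_H(s,t)\le k$, whose connectivity is to be raised by one. For $T\subseteq V$, a *$T$-test* is a triple $(s,t,X)$ such that

- $st\in D$ and $s,t\in T$;
- $X\subseteq V\setminus T$, $|X|=\kappa_H(s,t)$, and $X$ separates $s$ from $t$ in $H$.

An edge set $A$ *passes* this test if $s$ and $t$ are connected in $(H+A)-X$.

A separation $\sigma$ is *tight* if no edge of $H$ crosses it and $(s,t,\partial\sigma)$ is a $T$-test for some $s\in\sigma^+$, $t\in\sigma^-$. Let $\mathcal U_T(A)$ be the family of tight separations crossed by no edge of $A$. It is empty exactly when $A$ passes all $T$-tests. Put
$$\lambda_T(A)=\min\{cx:\ x\ge0,\ x(\delta(\sigma))\ge1\ \ \forall\sigma\in\mathcal U_T(A)\}.$$

The next theorem is essentially from [11]. We prove it along the way.

**Theorem 3.** *If $E$ passes all $T$-tests, then a set $F_T\subseteq E$ that passes all $T$-tests and costs at most $2\lambda_T(\emptyset)$ can be found in polynomial time.*

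Set $h=6\cdot4^9k$ and $b=20h$.

**Theorem 4 (Decay Theorem).** *Fix $T$. Let $F$ be a random subset of $E$ that passes each individual $T$-test with probability at least $0.9$. Let $S$ be the union of $gb$ independent samples of $F$, where $g\ge1$ is an integer. Then*
$$\mathbb E\,\lambda_T(S)\le\big(\tfrac14+3\cdot0.9^g\big)\lambda_T(\emptyset)+3hb\,2^{-g}\,\mathbb E\,c(F).$$

We draw terminal sets $T$ from the following fixed distribution.

- If $\Delta\ge k$, include each vertex independently with probability $1/(k+1)$, and let $w=(k+1)^2$.
- If $\Delta<k$, let $w=k\Delta+1$. Choose each pair with positive requirement independently with probability $1/w$, and let $T$ consist of the ends of the chosen pairs.

Suppose $r_{st}>0$ and $X\subseteq V\setminus\{s,t\}$ has at most $k$ vertices. Since $(1-\frac1{a+1})^a\ge 1/e$, in both cases
$$\Pr[s,t\in T,\ X\cap T=\emptyset]\ge 1/(ew).\tag{1}$$
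Let $m=9w$, and let $g=O(\log k)$ be least with $3\cdot0.9^g+6hbm\,2^{-g}\le\frac14$.

**The algorithm.** Start with $H=(V,\emptyset)$ and run phases $j=k,k-1,\dots,1$. In phase $j$, let $D$ always denote the pairs with $\kappa_H(s,t)=r_{st}-j$ in the current $H$. While $D\neq\emptyset$, perform a *round*:

1. Draw $gbm$ independent terminal sets.
2. For each of them compute $F_T$ by Theorem 3, with the same $H$ and $D$.
3. Add the union $S$ of these edge sets to $H$.

*Proof of Theorem 1.* After phase $j$ every pair has $\kappa_H(s,t)>r_{st}-j$, so the output is feasible.

Fix a phase $j$, and let $\Phi=\mathbb E_T\,\lambda_T(\emptyset)$ for the current $H$ and $D$. An optimal solution $x$ of **(MCVC)** has $x(\delta(\sigma))\ge j$ for every tight $\sigma$. Hence $\Phi\le z^*/j$.

A round has expected cost at most $2gbm\,\Phi$. Its set $S$ is the union of $gb$ independent samples of $F$, where $F$ is the union of $m$ independent sets $F_T$. We have $\mathbb E\,c(F)\le2m\Phi$. By (1), $F$ passes any given test with probability at least $1-e^{-9/e}>0.9$.

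For every $T$, the tight separations after the round are exactly the members of $\mathcal U_T(S)$. Apply Theorem 4 to each $T$ and average. By the choice of $g$, the expected new value of $\Phi$ is at most half the old value.

The expected cost of phase $j$ is therefore at most $4gbm\,z^*/j$. Summing over $j$ gives $O(kw\log^2k)\,z^*$, as claimed. The running time is bounded in Section 5. □

## 3 Uncrossing Lemmas and Proof of the Decay Theorem

Fix $H$, $D$ and $T$, and drop the subscript $T$. Edge sets denoted $A$ or $B$ may contain auxiliary edges that are not in $E$. We order separations coordinatewise and write $\wedge,\vee$ for minimum and maximum. The family $\mathcal U(A)$ is closed under negation.

Call a vertex *solid* if it lies in $\partial\sigma$ for no tight $\sigma$. Vertices of $T$ are solid, and so are isolated vertices of $H$.

In proving Theorem 4 we may assume that every edge of $E$ has a solid end. To arrange this, leave the edges of $H$ as they are, and subdivide each edge of $E$ by a new vertex that is isolated in $H$. The tests are unchanged and $\lambda(\emptyset)$ does not increase. We will bound $\lambda(S)$ by constructing an edge set that together with $S$ passes all tests. Discarding its unmatched halves gives such a set in the original instance.

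**Lemma 1 (Uncrossing Lemma).** *An edge crosses at most as many of $\sigma\wedge\tau,\ \sigma\vee\tau$ as of $\sigma,\ \tau$. If $\sigma,\tau\in\mathcal U(A)$, then $\mathcal U(A)$ contains both $\sigma\wedge\tau$ and $\sigma\vee\tau$, or both $\sigma\wedge-\tau$ and $\sigma\vee-\tau$.*

*Proof.* The indicator that $uv$ crosses $\sigma$ is $\max\{0,|\sigma(u)-\sigma(v)|-1\}$, a convex function of $\sigma(u)-\sigma(v)$. The differences for $\sigma\wedge\tau$ and $\sigma\vee\tau$ lie between those for $\sigma$ and $\tau$, and have the same sum. This gives the first claim.

For $U\subseteq T$, let $\varphi(U)$ be the maximum of $\kappa_H(s,t)+1$ over $st\in D$ with $s\in U$, $t\in T\setminus U$, or $0$ if there is no such pair. A function of this form is symmetric and weakly supermodular [8, 10]:
$$\varphi(U)+\varphi(W)\le\max\{\varphi(U\cap W)+\varphi(U\cup W),\ \varphi(U\setminus W)+\varphi(W\setminus U)\}.$$
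If $\rho$ is nonzero on $T$ and no edge of $H+A$ crosses it, then $|\partial\rho|+1\ge\varphi(\rho^+\cap T)$, with equality exactly when $\rho\in\mathcal U(A)$. This applies to all four separations in the statement. Each of the two pairs has total boundary size $|\partial\sigma|+|\partial\tau|$. So the pair attaining the maximum lies in $\mathcal U(A)$. □

The minimal members of $\mathcal U(A)$ are its *cores*. For each core $\gamma$, fix a test $(z_\gamma,t_\gamma,\partial\gamma)$ with $z_\gamma\in\gamma^+$ and $t_\gamma\in\gamma^-$. We call $z_\gamma$ the *center* of $\gamma$. The *type* of a separation is its restriction to the centers.

**Lemma 2.**

1. *If $\gamma$ is a core and $\sigma\in\mathcal U(A)$, then $\gamma\le\sigma$ or $\gamma\le-\sigma$. In particular, the sets $\gamma^+$ are pairwise disjoint.*
2. *If $A$ fails the test $(s,t,X)$, then the components of $s$ and of $t$ in $(H+A)-X$ each contain a center.*
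3. *The members of $\mathcal U(A)$ of a given type are closed under $\wedge$ and $\vee$.*

*Proof.* Part 1 follows from Lemma 1 and minimality. For part 2, each of the two components is the positive side of a member of $\mathcal U(A)$ with boundary $X$, and some core lies below this member. For part 3, if $\sigma,\tau$ have the same type, then $\sigma\wedge-\tau$ is negative at every center. So it is not in $\mathcal U(A)$, and the first alternative of Lemma 1 holds. □

Fix $A$ and a center $z=z_\gamma$. For an edge set $B$, consider all $\sigma\in\mathcal U(A\cup B)$ with $\sigma(z)=1$. Let $I(B)$ be the set of vertices where all of them equal $1$. Let $K(B)$ be the set where all of them are nonnegative.

The *star* of a vertex set $Y$ consists of the auxiliary edges $zy$ for $y\in Y\setminus\{z\}$. The *span* $\langle Y\rangle$ is $K$ of this star. Thus $Y\subseteq K(B)$ means that the star of $Y$ crosses no member of $\mathcal U(A\cup B)$. Consequently
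$$Y\subseteq K(B)\ \Longrightarrow\ \langle Y\rangle\subseteq K(B).\tag{2}$$
A vertex is *essential* if it is a center or lies in $\partial\sigma$ for some $\sigma\in\mathcal U(A)$.

The next lemma replaces the part of $B$ that is tied to $z$ by a star.

**Lemma 3.** *Suppose every edge of $B$ has a solid end, and let $I=I(B)$. Let $B^0$ be the edges of $B$ with an end in $I$. Let $Y$ consist of the centers in $I$ and the vertices outside $I$ that are adjacent to $I$ in $H+A+B$. Then:*

1. *The vertices of $Y$ are essential, and $Y\subseteq K(B^0)$.*
2. *Every test passed by $A\cup B$ is still passed after $B^0$ is replaced in $B$ by the star of $Y$.*
3. *If $A\cup B$ passes $(z,t_\gamma,\partial\gamma)$, then the star of $Y$ crosses $\gamma$.*

*Proof.* (1) If $y\notin I$ is adjacent to $I$, then some $\sigma\in\mathcal U(A\cup B)$ equals $1$ on $I$ but not at $y$. Then $\sigma(y)=0$, so $y$ is essential.

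We claim that every $\tau\in\mathcal U(A\cup B^0)$ with $\tau(z)=1$ equals $1$ on $I$. Take a counterexample crossed by the fewest edges of $B$. By the definition of $I$, some $e\in B\setminus B^0$ crosses it. A solid end $u$ of $e$ lies outside $I$, so some $\sigma\in\mathcal U(A\cup B)$ equals $1$ on $I$ and $-1$ at $u$. Both ends of $e$ then have $\sigma\le0$.

By Lemma 1, one of $\tau\wedge\sigma$ and $\tau\vee-\sigma$ lies in $\mathcal U(A\cup B^0)$. It agrees with $\tau$ on $I$. Every edge of $B$ crossing it also crosses $\tau$, and $e$ does not cross it. This contradiction proves the claim. Each vertex of $Y\setminus I$ is joined to $I$ in $H+A+B^0$, so $Y\subseteq K(B^0)$.

(2) Let $A\cup B$ pass $(s,t,X)$, and put $G'=H+A+(B\setminus B^0)$. We may assume that $s,t$ lie in different components of $G'-X$. Let $C$ be either of these components. It contains an end of an edge of $B^0$, so it meets $I\cup Y$. If it misses $Y\setminus I$, then $C\subseteq I$ by connectedness, and Lemma 2(2) gives a center in $C$. In all cases $C$ meets $Y$. The star joins the two components through $z\notin X$.

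(3) Lemma 2(1) gives $\gamma^+\subseteq I$, so no edge of $G'$ crosses $\gamma$. The component of $t_\gamma$ in $G'-\partial\gamma$ therefore lies in $\gamma^-$. It meets $Y$ by the argument for (2). □

An *enclosure* of $z$ for $B$ is a list $\sigma_1,\dots,\sigma_a\in\mathcal U(A\cup B)$, possibly empty, with all $\sigma_l(z)=1$ and
$$a+\#\{\text{centers at which all }\sigma_l\text{ equal }1\}\le9.$$
Centers here are still those of $\mathcal U(A)$. The *region* of the enclosure is the set of vertices where all $\sigma_l$ are nonnegative. The region contains $K(B)$, and it contains the span of each of its subsets.

**Lemma 4.** *Let $Y_1,Y_2,\dots$ be finitely many sets of essential vertices in the region of one enclosure. Then $Y_i\not\subseteq\langle\bigcup_{j\ne i}Y_j\rangle$ holds for at most $h$ indices $i$.*

*Proof.* For each such $i$, choose $y_i\in Y_i$ and $\tau_i\in\mathcal U(A)$ with $\tau_i(y_i)=-1$ and $\tau_i\ge0$ on every other $Y_j$. The $y_i$ are distinct. Discard the at most $9+9k$ of them that are centers or lie in some $\partial\sigma_l$. At each remaining $y_i$ all $\sigma_l$ equal $1$, and there is $\nu_i\in\mathcal U(A)$ with $\nu_i(y_i)=0$.

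We first reduce the number of types. Let $\rho$ be any $\tau_i$ or $\nu_i$. For $l=1,\dots,a$ in turn, replace $\rho$ by one of $\rho\wedge\sigma_l$ and $\rho\vee-\sigma_l$ that lies in $\mathcal U(A)$. This keeps $\rho$ unchanged on $\sigma_l^+$ and makes it constant on $\sigma_l^-$. Its values at the remaining $y_j$ are preserved.

Group the centers by the last $l$ for which $\sigma_l$ is negative at them, leaving the other centers as singletons. There are at most 9 groups, and the final $\rho$ is constant on each. So the pairs $(\tau_i,\nu_i)$ have at most $4^9$ pairs of types. It suffices to show that at most $5k$ indices share a pair of types. Restrict attention to such a class of indices, and assume it has at least two members.

Next we place the $y_i$ in distinct components behind a small separator. Put
$$\alpha=\bigwedge_i\tau_i,\qquad \beta=\bigwedge_{i\ne j}(\tau_i\vee\tau_j),\qquad X=\partial\alpha\cup\partial\beta .$$
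At each vertex, $\alpha$ and $\beta$ are the smallest and second smallest values of the $\tau_i$. Both lie in $\mathcal U(A)$ by Lemma 2(3), so $|X|\le2k$ and $X\cap T=\emptyset$. Discard the at most $k$ indices with $\beta(y_i)=0$. For the others, $\alpha(y_i)=-1$ and $\beta(y_i)=1$.

Let $C_i$ be the component of $y_i$ in $(H+A)-X$. On $C_i$ we have $\alpha=-1$ and $\beta=1$. So at each of its vertices exactly one $\tau_j$ is $-1$ and the rest are $1$. This index $j$ cannot change along an edge, so it is always $i$. Hence the $C_i$ are distinct. They contain no center, because the $\tau_j$ agree at centers.

Finally we count the $C_i$. Take a maximal chain $\mu_1<\dots<\mu_p$ in the lattice of members of $\mathcal U(A)$ having the type of the $\nu_i$. Every $y_i$ lies in some $\partial\mu_l$. Otherwise, since $\mu_1\le\nu_i\le\mu_p$, some $l$ has $\mu_l(y_i)=-1$ and $\mu_{l+1}(y_i)=1$. Then $(\mu_l\vee\nu_i)\wedge\mu_{l+1}$ would extend the chain.

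Put $\mu_0\equiv-1$ and $X_l=\{x\in X:\mu_{l-1}(x)<\mu_l(x)=1\}$. These sets are disjoint. Assign $C_i$ to the first $l$ with $C_i\cap\partial\mu_l\ne\emptyset$. Then $\mu_{l-1}=-1$ on the connected set $C_i$. So every neighbor $x\in X$ of $C_i$ with $\mu_l(x)=1$ lies in $X_l$.

Fix $l$ and a test $(s,t,\partial\mu_l)$ with $s\in\mu_l^+$ and $t\in\mu_l^-$. There are $|\partial\mu_l|$ internally disjoint $s$–$t$ paths in $H$, each meeting $\partial\mu_l$ once. Let $C_i$ be assigned to $l$.

- If $s\notin C_i$, the path from $s$ to a vertex of $C_i\cap\partial\mu_l$ enters $C_i$ from a vertex of $X_l$. This vertex is not $s$, since $s\in T$. Distinct components use distinct paths, and so give distinct vertices of $X_l$.
- At most one $C_i$ contains $s$. The component of $s$ in $(H+A)-\partial\mu_l$ contains a center, so it leaves this $C_i$. Thus $X_l\neq\emptyset$ in this case.

At most $2|X_l|$ components are therefore assigned to $l$. There are at most $2|X|\le4k$ in all. □

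The next lemma sharpens the usual degree count of the primal-dual method.

**Lemma 5.** *Suppose $\mathcal U(A')\subseteq\mathcal U(A\cup S)$, and let $Q\subseteq E$ be minimal with $\mathcal U(A'\cup Q)=\emptyset$. Let $\mathcal U(A)$ have $N$ cores, and let $P$ of their centers have an enclosure for $S$. Then*
$$\sum_{\gamma\text{ core of }\mathcal U(A)}|\delta(\gamma)\cap Q|\le\min\{2N,\ N/4+3P\}.$$

*Proof.* Assume $Q\ne\emptyset$. Each $e\in Q$ has a *witness* $\sigma_e\in\mathcal U(A')$ crossed by $e$ and by no other edge of $Q$. Choose witnesses maximizing $\sum_e(\sum_v\sigma_e(v))^2$.

Suppose $\sigma_e$ is comparable with neither $\sigma_f$ nor $-\sigma_f$. After possibly negating $\sigma_f$, their meet and join lie in $\mathcal U(A')$. Each is crossed by $Q$, so by Lemma 1 they are witnesses for $e$ and $f$ in some order. Using them increases the sum of squares, a contradiction.

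Choose signs so that all witnesses are negative at one fixed center. Any two witnesses $\sigma,\tau$ are then comparable or satisfy $\sigma\le-\tau$. So the witnesses above a given witness or core form a chain. With an extra top node, the witnesses form a rooted tree.

Place each core at the least witness above it, or at the top if there is none. The top and all leaves are occupied. Unoccupied nodes thus have degree at least 2, so the occupied nodes have average degree at most 2.

The *list* of a node consists of its own witness, if any, and the negations of its children. Its length is the degree of the node. By Lemma 2(1), the whole list equals $1$ at $z_\gamma$ exactly when $\gamma$ is placed at that node.

Let $e\in Q$ cross a core $\gamma$, and take $\rho=\pm\sigma_e$ with $\gamma\le\rho$. By the tree structure, some $\rho'$ in the list of $\gamma$'s node satisfies $\gamma\le\rho'\le\rho$. Then $e$ crosses $\rho'$, so $\rho'=\rho$. Moreover $\rho$ determines $\gamma$, since $\gamma^+$ contains the end of $e$ in $\rho^+$. Hence the sum in the lemma is at most the total degree of the occupied nodes. This is at most twice their number, and so at most $2N$.

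Let $p$ occupied nodes have degree plus number of cores at most 9, and let $q$ be the number of other occupied nodes. The lists of the former are enclosures, so $p\le P$. Also $10q\le2(p+q)+N$. Hence $2(p+q)\le N/4+5p/2$. □

Now let $F$ and $S$ be as in Theorem 4. Write $F_\omega$, $\omega\in\Omega$, for the outcomes of $F$, and view $S$ as $g$ groups of $b$ samples. Call a core *lonely* if its center has an enclosure for the union of one group with probability at least $0.9$. An enclosure for $S$ is an enclosure for each group. So for a core that is not lonely,
$$\Pr[\text{its center has an enclosure for }S]\le0.9^g.\tag{3}$$

For each $\omega$ we will maintain an edge set $B_\omega$, each of whose edges has a solid end, such that
$$\mathcal U(A\cup F_\omega)\subseteq\mathcal U(A\cup B_\omega),\quad\text{and}\quad A\cup B_\omega\text{ passes every test that }F_\omega\text{ passes}.\tag{4}$$

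**Lemma 6.** *Assume (4). Let $\gamma$ be a lonely core, and let $Y_\omega$ be the set given by Lemma 3 for $B_\omega$ and $z_\gamma$. There is a set $\Omega'\subseteq\Omega$ of probability at least $0.45$ such that:*

1. *for every $\omega\in\Omega'$, the star of $Y_\omega$ crosses $\gamma$;*
2. *all $Y_\omega$, $\omega\in\Omega'$, lie in the region of one enclosure;*
3. *with probability at least $1-b2^{-g}$, all $Y_\omega$, $\omega\in\Omega'$, lie in $K(S)$.*

*Proof.* Lemma 3 and (4) give $Y_\omega\subseteq K(F_\omega)$. Draw $\omega_1,\dots,\omega_b$ independently. Let $\mathcal E$ be the event that $z_\gamma$ has an enclosure for $\bigcup_iF_{\omega_i}$. Under $\mathcal E$, all $Y_{\omega_i}$ lie in its region. By Lemma 4 and symmetry, for any fixed $\Omega_0\subseteq\Omega$,
$$\Pr\Big[\mathcal E,\ \ \omega_1\in\Omega_0,\ \ Y_{\omega_1}\not\subseteq\Big\langle\bigcup_{i\ge2,\ \omega_i\in\Omega_0}Y_{\omega_i}\Big\rangle\Big]\le \frac hb=0.05.\tag{5}$$

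Call $\omega$ *good* if $Y_\omega\subseteq\langle\bigcup_{i\ge2}Y_{\omega_i}\rangle$ with probability at least $1/2$. By (5) with $\Omega_0=\Omega$, this inclusion fails for $\omega_1$ with probability at most $0.15$. By Markov's inequality, the good outcomes have probability at least $0.7$. For a good $\omega$, (2) and the independence of the groups give
$$\Pr[Y_\omega\not\subseteq K(S)]\le2^{-g}.$$

Now let $\Omega_0$ consist of the good $\omega$ for which $F_\omega$ passes the test of $\gamma$. It has probability at least $0.6$. Let $L$ be the union in (5). With probability at least $0.6-0.1-0.05=0.45$, we have simultaneously $\mathcal E$, $\omega_1\in\Omega_0$ and $Y_{\omega_1}\subseteq\langle L\rangle$.

Fix $\omega_2,\dots,\omega_b$ so that the set $\Omega'$ of such $\omega_1$ has probability at least $0.45$. Part 1 follows from Lemma 3(3). Since $\mathcal E$ holds for some $\omega_1$, the set $\langle L\rangle$ lies in the region of an enclosure, which gives part 2. Finally, $L$ is a union of fewer than $b$ sets $Y_\omega$ with $\omega$ good. A union bound and (2) give part 3. □

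**Proof of Theorem 4.** We run a process that depends on the distribution of $F$ but not on $S$. It is used only in the analysis.

*The process.* Start with $A=\emptyset$, $B_\omega=F_\omega$, and dual variables $y_\sigma=0$. While $\mathcal U(A)\ne\emptyset$, perform one of the following steps. Let $A_i$ be the value of $A$ before step $i$.

A *growth step* is taken if no core is lonely. Raise $y_\gamma$ for all $N_i$ cores by the largest common amount $\varepsilon_i\ge0$ that preserves
$$\sum_{\sigma:\,e\in\delta(\sigma)}y_\sigma\le c(e)\qquad\forall e\in E.$$
Add to $A$ an edge of $E$ that crosses a core and satisfies its constraint with equality.

A *star step* is taken otherwise. Choose a lonely core and apply Lemma 6 to obtain $\Omega'_i$. For each $\omega\in\Omega'_i$, replace $B^0_\omega$ in $B_\omega$ by a new copy of the star of $Y_\omega$. Call this copy $(\omega,i)$.

The removed set $B_\omega^0$ consists of some edges of $F_\omega$ and some earlier stars. We call these the *own edges* and the *predecessors* of $(\omega,i)$. An earlier star is removed whole or not at all, because its center is solid and a solid vertex adjacent to $I(B_\omega)$ lies in $I(B_\omega)$.

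Give $(\omega,i)$ a *debt* equal to the cost of its own edges plus the remaining debts of its predecessors. Let $p_i$ be the least debt of a star created in this step. Each of these stars pays $p_i$, which lowers its debt by that amount. *Select* one of them whose debt is now zero, and add its edges to $A$.

Lemma 3 shows that (4) is maintained. Each step adds an edge crossing a core, so the process ends. Weak duality gives
$$\sum_i\varepsilon_iN_i\le\lambda(\emptyset).\tag{6}$$
Debts are nonnegative and each is handed on at most once. So the stars of a fixed $\omega$ pay at most $c(F_\omega)$ in total. Averaging over $\omega$ gives
$$0.45\sum_ip_i\le\mathbb E\,c(F).\tag{7}$$

*Replacing the stars by edges of $E$.* Now reveal $S$, and go through the star steps in reverse order. At step $i$, the sets $K(\cdot)$ and $\langle\cdot\rangle$ refer to $A_i$ and the center chosen at that step. A star of step $i$ is *needed* if it was selected or is a predecessor of a star already *bought*.

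If the event in Lemma 6(3) holds for step $i$, buy nothing. Otherwise, buy a minimal collection of needed stars of this step whose vertex sets together span those of all its needed stars. By minimality and (2), none of the bought sets lies in the span of the others. Lemma 4 shows that at most $h$ stars are bought at this step.

Let $R$ be the union of the own edges of all bought stars. A bought star was either selected, and so has remaining debt zero, or it handed its remaining debt to a bought star. So $c(R)$ is at most the sum of the payments made by the bought stars. By Lemma 6(3) and (7),
$$\mathbb E\,c(R)\le hb\,2^{-g}\sum_ip_i\le3hb\,2^{-g}\,\mathbb E\,c(F).\tag{8}$$

We claim that a needed star of step $i$ crosses no member of $\mathcal U(A_i\cup S\cup R)$. Use induction on $i$. If $(\omega,i)$ is bought, then its own edges are in $R$ and its predecessors are needed. Hence
$$\mathcal U(A_i\cup S\cup R)\subseteq\mathcal U(A_i\cup B^0_\omega),$$
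and Lemma 3(1) proves the claim for this star. The vertex set of any other needed star lies in $K(S)$ or in the span of the bought sets, so (2) proves the claim for it.

Let $E_i$ be the set of edges added in growth steps before step $i$. Selected stars are needed, so the claim and a second induction give
$$\mathcal U(E_i\cup S\cup R)\subseteq\mathcal U(A_i\cup S)\qquad\text{for all } i.\tag{9}$$
In particular, the growth edges together with $S\cup R$ pass all tests.

*Pruning the growth edges.* Examine the growth edges in reverse order. Delete an edge if the remaining ones, together with $S\cup R$, still pass all tests. Let $Q$ be the set of edges kept, and let $Q_i$ be those added at step $i$ or later.

By the order of deletion, $Q_i$ is minimal with $\mathcal U(E_i\cup S\cup R\cup Q_i)=\emptyset$. It contains every edge of $Q$ that crosses a core of $\mathcal U(A_i)$. Let $P_i$ count the centers at step $i$ that have an enclosure for $S$. By (9) and Lemma 5, summing over growth steps,
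$$c(Q)=\sum_i\varepsilon_i\sum_{\gamma\text{ core of }\mathcal U(A_i)}|\delta(\gamma)\cap Q_i|\ \le\ \sum_i\varepsilon_i\,(N_i/4+3P_i).$$
The cores do not depend on $S$, and none is lonely in a growth step. So (3) gives $\mathbb E\,P_i\le0.9^gN_i$. With (6),
$$\mathbb E\,c(Q)\le\big(\tfrac14+3\cdot0.9^g\big)\lambda(\emptyset).$$
Since $S\cup R\cup Q$ passes all tests, $\lambda(S)\le c(Q)+c(R)$. Adding (8) completes the proof. □

**Proof of Theorem 3.** Run the process with growth steps only, and prune with $S=R=\emptyset$. The bound $2N$ in Lemma 5 and (6) give $c(Q)\le2\lambda(\emptyset)$. Section 5 shows how to find the cores. □

## 4 Examples

The term involving $\mathbb E\,c(F)$ cannot be dropped from Theorem 4. Let $H$ be the path $v_0,u_1,v_1,\dots,u_q,v_q$. Let $T=\{v_0,\dots,v_q\}$, and let $D$ consist of the pairs $v_{i-1}v_i$. Let $E$ consist of the edges $v_{i-1}v_i$ and the edge $v_0v_q$, all of cost 1. Then $\lambda(\emptyset)=1$.

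Let $F$ contain each $v_{i-1}v_i$ independently with probability $0.9$. For a fixed number of samples and $q\to\infty$, some such edge is missing from $S$ with probability tending to 1. In that case $\lambda(S)=1$.

The number of samples must also grow polynomially with $k$. Let $H$ consist of $k$ internally disjoint $s$–$t$ paths with ten inner vertices each. Let $T=\{s,t\}$ and $D=\{st\}$, and make every edge available at cost 1.

Let $F=\{sv,vt\}$ for a uniformly random inner vertex $v$. Then $\lambda(\emptyset)=1$, $c(F)=2$, and $F$ passes each test with probability $0.9$. With $o(\sqrt k)$ samples, the sampled vertices lie on distinct paths with probability tending to 1. A test whose separator contains all of them is then failed, and again $\lambda(S)=1$.

## 5 Algorithmic Details

To find the cores of $\mathcal U_T(A)$, give unit capacity to the vertices outside $T$. Give infinite capacity to the vertices of $T$ and to the edges of $H+A$. For each ordered pair $(s,t)$ with $st\in D$ and $s,t\in T$, compute a maximum flow.

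If its value exceeds $\kappa_H(s,t)$, the pair contributes no member to $\mathcal U_T(A)$. Otherwise, the minimum cut closest to $s$ gives the least member arising from a test $(s,t,X)$ with $s$ on the positive side. The cores are the minimal separations among those found. There are at most $|E|$ growth steps, and the same computation supports the pruning. So Theorem 3 takes polynomial time.

A round makes $gbm$ such calls. This is polynomial, since we may take $k\le\max\{2,|E|\}$. At the start of a phase there are at most $|V|^{k+2}$ tests over all choices of $T$. Each test still failed is passed in the next round with probability at least $0.9$. By Theorem 2, the phase ends once all have been passed. Its expected number of rounds is therefore $O(k\log|V|)$.
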